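# Welfare theorems for dynamic risked equilibrium with fewer tailored contracts than agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Philpott (2022) proved two welfare theorems for risk-averse price takers who produce and store goods on a scenario tree, assuming a complete market of Arrow–Debreu securities at every node. We show that, with $A$ agents, this market can be replaced by $A-1$ bilateral contracts for differences, whatever the size of the tree. The contracts are written on a socially optimal plan and traded once. Every equilibrium is then socially optimal, provided that risk measures are monotone and translation equivariant. The chosen plan is itself an equilibrium under convexity, a constraint qualification and strict monotonicity of one agent's risk measure. In the worst case the number $A-1$ cannot be reduced, and the contracts must be tailored, indexed to spot prices and long-dated. In particular, on every tree there is a two-agent economy in which every incomplete market of one-period fixed-payoff securities has an inefficient equilibrium. For a regular class of two-stage economies with $d$ goods, strongly convex storage costs and smooth demand, the smallest welfare loss that $k$ fixed-payoff securities can guarantee has exact order $k^{-2/d}$.

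**Key words:** risk measure, partial equilibrium, incomplete market, contract for differences, welfare theorem

## 1. Introduction

The owner of a reservoir or a battery gives up revenue now for an uncertain revenue later. If the owner is risk averse, the amount stored depends on the hedges available. A competitive spot market therefore need not use storage efficiently, and it is natural to ask how much financial trading is needed before it does.

The standard answer is a complete market. Heath and Ku (2004) and Ralph and Smeers (2015) showed that agents with coherent risk measures who can trade every contingent claim come to agree on one risk-adjusted probability distribution. Philpott et al. (2016) used this to decentralize a multistage hydro-thermal plan. Ferris and Philpott (2022) obtained both welfare theorems for a general storage model: every equilibrium solves a risk-averse planning problem, and every solution of that problem is an equilibrium. They assume nested coherent risk measures with intersecting polyhedral risk sets, and strict monotonicity in the optimization form of the theorems. They also require an Arrow–Debreu security for each branch of the scenario tree. The number of these grows exponentially with the horizon, and they identify this requirement as unrealistic.

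Less is known without completeness. Equilibria can be multiple (Gérard et al. 2018), and their inefficiency has been studied numerically (de Maere d'Aertrycke et al. 2017). Khajepour et al. (2025) prove that welfare improves and converges as a market is refined, in a static model with given losses. Tam et al. (2026) characterize dynamic Pareto optima in pure exchange. Hübner (2026) proposes a way to select a few states for contingent electricity contracts, but his welfare theorem assumes completeness.

It is easy to support an optimum with few securities, by listing the hedges that the $A$ agents would hold in a complete market. These sum to zero, so $A-1$ suffice; see Demange and Laroque (1995) for related security design in exchange economies. The difficulty lies in the first welfare theorem. The smaller market may have other equilibria, at whose spot prices these hedges no longer work. Such inferior equilibria go back to Hart (1975), and to the sunspot equilibria of Cass and Shell (1983).

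We remove them by indexing each hedge to the spot value of a planned trading schedule. The argument is short, and it follows the revealed-preference reasoning used for *effectively complete* markets (LeRoy and Werner 2001, Hara 2010). The idea that real assets can exclude sunspots appears in Mas-Colell (1992). Contracts settled on a reference volume have been proposed for renewable generators by Newbery (2023) and Schlecht et al. (2024). What we add is a construction for multistage production and storage, together with matching lower bounds. Our results are the following.

1. With $A-1$ bilateral contracts written on an $\varepsilon$-optimal plan, every equilibrium is $\varepsilon$-optimal. Risk measures need only be monotone and translation equivariant (Theorem 1).
2. An optimal plan is an equilibrium with these contracts if the problem is convex, has Lagrange multipliers, and has one strictly monotone agent (Theorem 2 and Corollary 1).
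3. In general these conclusions fail with fewer contracts, or with an incomplete market of untailored, fixed-payoff or one-period contracts (Theorems 3 and 4).
4. In regular two-stage economies with $d$ goods, the best worst-case loss attainable with $k$ fixed-payoff securities has order $k^{-2/d}$ (Theorem 5).

Section 2 presents the model, and Section 3 introduces risk measures, the planning problem and equilibrium. Section 4 states the main results, and Section 5 discusses their limits. Appendix A proves the lemmas, Appendix B proves Theorems 1–4, and Appendix C proves Theorem 5.

## 2. Models

Uncertainty is described by a finite scenario tree with nodes $\mathcal N$, root $0$ and $T$ stages. Its leaves $\omega\in\mathcal L$ are the scenarios. Node $n$ has parent $n_-$ and children $n_+$, and $\mathcal P(n)$ is the path from $0$ to $n$. We write $\mathbf 1_n\in\mathbb R^{\mathcal L}$ for the indicator of the scenarios through $n$, and $\nu(n)=\mathbb E_\nu[\mathbf 1_n]$ for a probability $\nu$ on $\mathcal L$. Scalars are identified with constant vectors, and $|\cdot|$ is the Euclidean norm.

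There are $A\ge2$ agents. Agent $a$ chooses a plan $z_a\in\mathcal Z_a$, which specifies its actions throughout the tree. The plan gives a total cost $C_a(z_a)\in\mathbb R^{\mathcal L}$, with benefits counted negatively. It also gives a vector $y_a(n;z_a)$ of net supplies of the goods, if any, traded at node $n$. A collection $z=(z_a)$ is *feasible* if

$$\sum_a y_a(n;z_a)\ge0,\qquad n\in\mathcal N.\tag{1}$$

At spot prices $p=(p(n))$, a supply schedule $y$ earns

$$\langle p,y\rangle(\omega)=\sum_{n\in\mathcal P(\omega)}p(n)^\top y(n).$$

**Example 1.** In Ferris and Philpott (2022), $z_a$ consists of controls $u_a(n)$ and storage levels $x_a(n)$. The cost $C_a$ is the operating cost along a scenario less the value of final storage. The goods are a finished commodity and the resource at each location. Agent $a$ supplies $g_{an}(u_a(n))$ of the commodity and $T_{ba}u_a(n)$ of the resource at the locations of agent $b$. At its own locations it also supplies its inflow plus $x_a(n_-)-x_a(n)$. Then (1) comprises their demand and storage constraints, and $p$ is their price vector $(\pi,\alpha)$.

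**Example 2.** There are two agents, and two goods are traded at each node other than the root. At each $n\notin\mathcal L$, agent $a$ stores $x_a(n)\in[0,1]$ of good $a$ at cost $x_a(n)/4$, and supplies it at the next stage. At each $m\ne0$, agent 1 may consume $e(m)\in[0,1]$ units of both goods together, for a benefit $e(m)$. None of the data is random. Taking $x_1=x_2=e=1$ everywhere gives total cost $-(T-1)/2$, which is the least possible in every scenario.

## 3. Dynamic risk measures

Agent $a$ evaluates its total disbenefit by a function $\rho_a:\mathbb R^{\mathcal L}\to\mathbb R$. Throughout, $\rho_a$ is monotone and translation equivariant:

$$X\le X'\Rightarrow\rho_a(X)\le\rho_a(X'),\qquad \rho_a(X+t)=\rho_a(X)+t\quad(t\in\mathbb R).$$

It is *strictly monotone* if the first inequality is strict whenever $X\le X'$ and $X\ne X'$. We write $\nu\in\partial\rho_a(X)$ if $\rho_a(X')\ge\rho_a(X)+\nu^\top(X'-X)$ for all $X'$.

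The leading example is a *nested coherent* risk measure (Ruszczyński 2010). Each $n\notin\mathcal L$ has a nonempty closed convex risk set $\mathcal D(n)$ of probabilities on $n_+$, and $\rho(X)=\theta(0)$, where

$$\theta(\omega)=X(\omega),\qquad\theta(n)=\max_{\zeta\in\mathcal D(n)}\sum_{m\in n_+}\zeta(m)\theta(m).\tag{2}$$

By backward induction, $\rho(X)$ is the largest expectation of $X$ under a product of one-step distributions from the risk sets. Any product of maximizers in (2) attains this value, and so belongs to $\partial\rho(X)$.

The planner chooses both the plans and a set of transfers $w_a\in\mathbb R^{\mathcal L}$:

$$\text{SO:}\quad\min\ \Phi(z,w)=\sum_a\rho_a\big(C_a(z_a)-w_a\big)\quad\text{s.t. } z\text{ is feasible},\ \ \sum_a w_a=0.$$

We assume that its value $\Phi^*$ is finite. Eliminating the transfers leaves the objective

$$F(z)=\rho_s\Big(\sum_aC_a(z_a)\Big),\qquad\rho_s(S)=\inf\Big\{\sum_a\rho_a(S_a):\sum_aS_a=S\Big\}.\tag{3}$$

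The next lemma is standard. It shows that SO reduces to the planning problem of Ferris and Philpott under their assumptions.

**Lemma 1.** *Suppose each $\rho_a$ is nested coherent with polyhedral risk sets $\mathcal D_a(n)$, and $\mathcal D_s(n)=\bigcap_a\mathcal D_a(n)$ is nonempty for all $n\notin\mathcal L$. Then $\rho_s$ is nested coherent with risk sets $\mathcal D_s(n)$, and the infimum in (3) is attained.*

### 3.1. Optimality conditions

**Definition 1.** A probability $\mu$ and prices $p\ge0$ *support* a feasible solution $(\hat z,\hat w)$ of SO if, for all $a$ and $n$,

- (a) $\mu\in\partial\rho_a(C_a(\hat z_a)-\hat w_a)$;
- (b) $\hat z_a$ minimizes $\mathbb E_\mu[C_a(z_a)-\langle p,y_a(z_a)\rangle]$ over $\mathcal Z_a$;
- (c) $p(n)^\top\sum_b y_b(n;\hat z_b)=0$.

The following assumption is used only where it is named.

**Assumption 1.** *The sets $\mathcal Z_a$, the functions $\rho_a$ and the components of $C_a$ are convex, and the components of $y_a$ are concave. There are multipliers $\lambda(n)\ge0$ with*

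$$\inf_{z\in\prod_a\mathcal Z_a}\Big\{F(z)-\sum_n\lambda(n)^\top\sum_ay_a(n;z_a)\Big\}=\Phi^*.$$

Given convexity, such multipliers exist under Slater's condition, or under the constraint qualification in Assumption 2 of Ferris and Philpott (2022).

**Lemma 2.** *If Assumption 1 holds and at least one $\rho_a$ is strictly monotone, then some pair $(\mu,p)$ supports every solution of SO.*

### 3.2. Equilibrium

A *market* is a finite list of securities. Security $j$ is traded at a node $n_j\notin\mathcal L$ at a price $q_j$. Its total payoff $r_j(p)\in\mathbb R^{\mathcal L}$ may depend on spot prices, and one unit yields the gain

$$G_j=\mathbf 1_{n_j}\,(r_j(p)-q_j).$$

A security is open to all agents unless we say otherwise. With positions $h_{aj}\in\mathbb R$ in the securities open to it, and $h_{aj}=0$ in the others, agent $a$ has disbenefit

$$X_a=C_a(z_a)-\langle p,y_a(z_a)\rangle-\sum_jh_{aj}G_j.$$

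**Definition 2.** An *equilibrium* is a tuple $(p,q,z,h)$ in which each $(z_a,h_a)$ minimizes $\rho_a(X_a)$ at the prices $(p,q)$, and

$$0\le p(n)\perp\sum_ay_a(n;z_a)\ge0\ \text{ for all }n,\qquad\sum_ah_{aj}=0\ \text{ for all }j.\tag{4}$$

Its *welfare loss* and *planning loss* are

$$\ell=\sum_a\rho_a(X_a)-\Phi^*,\qquad\ell_0=F(z)-\Phi^*.$$

By (4), the transfers $w_a=C_a(z_a)-X_a$ sum to zero. Hence $\ell=\Phi(z,w)-\Phi^*$ and $0\le\ell_0\le\ell$. Our upper bounds apply to $\ell$. Our lower bounds apply to $\ell_0$, so they concern errors in physical decisions that no later sharing of risk can repair.

A security has *fixed payoff* if $r_j$ does not depend on $p$. It is *one-period* if its payoff depends on the scenario only through the child of $n_j$ that is reached. Arrow–Debreu securities have both properties. A market of one-period fixed-payoff securities is *complete at $n$* if the payoffs traded there, together with the constants, span $\mathbb R^{n_+}$. Completeness at every node takes at least $|\mathcal L|-1$ securities.

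All our equilibria are constructed using the following test.

**Lemma 3.** *Let $(p,q,z,h)$ satisfy (4). Suppose each agent has a probability $\nu_a\in\partial\rho_a(X_a)$ such that $\mathbb E_{\nu_a}[G_j]=0$ for all $j$, and $z_a$ minimizes $\mathbb E_{\nu_a}[C_a(\cdot)-\langle p,y_a(\cdot)\rangle]$ over $\mathcal Z_a$. Then $(p,q,z,h)$ is an equilibrium.*

## 4. Risk trading

### 4.1. Welfare theorems

Fix a feasible solution $(\hat z,\hat w)$ of SO, which we call the *reference*. Define volumes $\hat y_a=y_a(\hat z_a)$ for $a\ge2$ and $\hat y_1=-\sum_{a\ge2}\hat y_a$, and put

$$R_a(p)=\hat w_a-\langle p,\hat y_a\rangle.\tag{5}$$

This is a contract for differences. Its holder receives a scheduled cash amount and pays the spot value of a scheduled volume. Both schedules depend on the scenario, but not on what the holder does. We have $\sum_aR_a(p)=0$ for every $p$.

The cost of covering these payoffs bounds the loss in any market.

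**Lemma 4.** *Consider an equilibrium of any market. Suppose that, at its prices, each agent $a$ has access to a portfolio with gain at least $R_a(p)-t_a$ in every scenario, where $t_a\in\mathbb R$. Then*

$$\ell\le\Phi(\hat z,\hat w)-\Phi^*+\sum_at_a.$$

In a complete market with state prices $\mu$, one can take $t_a=\mathbb E_\mu[R_a(p)]$ for any reference. These numbers sum to zero, so $\ell=0$, which is the complete-market first welfare theorem.

Much less trading is needed. Choose any spanning tree on the set of agents, rooted at agent 1. For $a\ge2$, let $\mathcal A_a$ consist of $a$ and its descendants in this tree.

**Definition 3.** The *reference contracts* are $A-1$ securities traded at node $0$. Contract $a\ge2$ pays $\sum_{b\in\mathcal A_a}R_b(p)$, and need be open only to agent $a$ and its parent in the spanning tree.

For instance, if every agent deals with agent 1, then contract $a$ pays $R_a(p)$.

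**Theorem 1.** *Suppose the reference satisfies $\Phi(\hat z,\hat w)\le\Phi^*+\varepsilon$. In any market that contains its reference contracts, every equilibrium has $\ell\le\varepsilon$.*

This requires no convexity, and the risk measures need not be coherent, nested or strictly monotone. The converse requires supporting prices.

**Theorem 2.** *Suppose $(\mu,p)$ supports the reference $(\hat z,\hat w)$. Any market that contains its reference contracts has an equilibrium with plan $\hat z$ and spot prices $p$. In this equilibrium one unit of each reference contract is traded, and no other security is traded.*

Combining the two theorems with Lemma 2 gives our main conclusion.

**Corollary 1.** *Suppose Assumption 1 holds, at least one $\rho_a$ is strictly monotone, and $(\hat z,\hat w)$ solves SO. The market consisting of its $A-1$ reference contracts has an equilibrium with plan $\hat z$, and every equilibrium of this market has zero welfare loss.*

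By Lemma 1, this applies to every social optimum under the hypotheses of Corollaries 1 and 2 of Ferris and Philpott (2022), with their complete market removed.

### 4.2. Limits on simpler markets

In all the economies constructed below, costs are convex and the agents share a nested, polyhedral, strictly monotone coherent risk measure. We first show that the number of contracts cannot be reduced, and that they must depend on the data.

**Theorem 3.**

*(i) For each $A\ge2$ there is a two-stage economy with $A$ agents in which no market with fewer than $A-1$ securities has an equilibrium with $\ell_0=0$.*

*(ii) Fix a two-stage tree without spot markets, and any market with fewer than $|\mathcal L|-1$ securities. There is a two-agent economy on this tree in which that market has no equilibrium with $\ell_0=0$.*

Next we show that, among one-period fixed-payoff securities, completeness cannot be weakened at even one node. This is so even when the securities are chosen with full knowledge of the economy.

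**Theorem 4.**

*(i) On any tree, give both agents in Example 2 the one-step risk measure $\eta\mathbb E+(1-\eta)\max$, with uniform probabilities and $\eta=1/(4T)$. Every market of one-period fixed-payoff securities that is incomplete at some node has an equilibrium with $\ell_0\ge3/8$.*

*(ii) For each $N\ge2$ there is a three-stage economy with $2N$ scenarios, two agents, quadratic costs, no spot markets and $\Phi^*=-1/4$ with the following property. Every market of one-period securities that is incomplete at some node has an equilibrium with $\ell_0\ge1/144$.*

For $T=2$ every security is one-period, so part (i) shows that price indexing is needed. Part (ii) has no spot prices to index on, so it shows that long maturity is needed. In both economies a single reference contract removes all inefficient equilibria.

In Example 2 we may take $\hat w=0$, and the reference contract pays minus the sum of the prices of good 2 along the scenario. It is an ordinary forward sale of one unit per period. This one forward makes every equilibrium efficient, which no choice of $|\mathcal L|-2$ one-period fixed-payoff securities can do.

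### 4.3. Approximate efficiency with fixed payoffs

Example 2 exploits the fact that stocks do not determine spot prices. In two-stage economies with smooth demand they do, and we can find the rate at which fixed-payoff securities reduce the loss.

**Definition 4.** Consider a two-stage economy with $d\ge1$ goods, traded at the leaves. Agent $a$ stores $x_a\in\mathcal X_a$ and consumes $e_a(\omega)\in\mathcal E_a$, where $\mathcal X_a,\mathcal E_a\subseteq\mathbb R^d$ are convex. Its cost in scenario $\omega$ is $c_a(x_a)+f_{a\omega}(e_a(\omega))$, and its net supply is $x_a-e_a(\omega)$. The economy is *$K$-regular* if

- (a) all the functions $c_a-\frac12|\cdot|^2$ and $f_{a\omega}$ are convex;
- (b) for some agent $a$, $\mathcal E_a=\mathbb R^d$ and every $f_{a\omega}$ has a $K$-Lipschitz gradient;
- (c) all the $\rho_a$ are convex and strictly monotone;
- (d) SO has a solution in which every net supply has norm at most $K$.

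**Theorem 5.** *Let $A\ge2$, $d\ge1$, $K\ge2$ and $k\ge A-1$.*

*(i) Every $K$-regular economy has a market of at most $k$ fixed-payoff securities in which some equilibrium has $\ell=0$ and every equilibrium has*

$$\ell\le800A^3K^4\,(2A/k)^{2/d}.$$

*(ii) There is a $K$-regular economy, depending on $k$, in which every market of at most $k$ fixed-payoff securities has an equilibrium with*

$$\ell_0\ge c(d)\,k^{-2/d}.$$

*Here $c(d)>0$ depends only on $d$.*

The bound in (i) does not involve the number of scenarios. For fixed $A$, $d$ and $K$, guaranteeing a loss of at most $\varepsilon$ therefore takes $\Theta(\varepsilon^{-d/2})$ fixed-payoff securities in the worst case. The $A-1$ reference contracts guarantee zero loss.

## 5. Discussion

The number of risk markets needed for the welfare theorems is governed by the number of agents. It does not depend on the horizon, the branching of the tree or the number of stores. Any connected network of bilateral relationships can carry the contracts. They must, however, let each agent reproduce its planned position at spot prices other than the intended ones.

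The saving in markets comes at a cost in information. The contracts are computed from costs and risk measures, and Theorem 3(ii) shows that some dependence on the data is unavoidable. Their schedules may be as complicated as the reference policy, and different optimal plans may require different contracts. Theorem 1 limits the effect of design errors: if the reference is feasible, no equilibrium loses more than the reference does when both are evaluated with the true data.

Two questions remain open here. We prove that an equilibrium exists only when the reference has supporting prices, so for $\varepsilon>0$ Theorem 1 bounds whatever equilibria there are. Theorem 5 is confined to two stages, and we do not know the corresponding rate for long-dated fixed-payoff securities in longer models.

## Appendix A: Proofs of lemmas

**Proof of Lemma 1.** The products of one-step distributions from the sets $\mathcal D_a(n)$ form the polytope

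$$Q_a=\{\nu\text{ a probability on }\mathcal L:\ (\nu(m))_{m\in n_+}\in\nu(n)\mathcal D_a(n)\text{ for all }n\notin\mathcal L\},$$

and $\rho_a$ is its support function. The set $\bigcap_aQ_a$ is the nonempty polytope obtained in the same way from the $\mathcal D_s(n)$. The support function of a nonempty intersection of polyhedra is the infimal convolution of their support functions, and the infimum is attained (Rockafellar 1970, Theorem 20.1). □

**Proof of Lemma 2.** Put $L(z,w)=\Phi(z,w)-\sum_n\lambda(n)^\top\sum_ay_a(n;z_a)$. Let $\psi(v)$ be the infimum of $L$ over $z\in\prod_a\mathcal Z_a$ and transfers with $\sum_aw_a=v$. Then $\psi$ is convex and $\psi(0)=\Phi^*$. It is finite everywhere, because adding $v$ to $w_1$ changes $L$ by at most $\|v\|_\infty$. Choose $-\mu\in\partial\psi(0)$. Then

$$L(z,w)+\mu^\top\sum_aw_a\ge\Phi^*\quad\text{for all }z\in\textstyle\prod_a\mathcal Z_a\text{ and all }w.\tag{6}$$

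At a solution $(\hat z,\hat w)$ of SO, the left side is $\Phi^*$ less the nonnegative terms $\lambda(n)^\top\sum_ay_a(n;\hat z_a)$. These terms therefore vanish, and $(\hat z,\hat w)$ minimizes the left side of (6).

In the independent variables $z_a$ and $S_a=C_a(z_a)-w_a$, that expression is

$$\sum_a\big[\rho_a(S_a)-\mu^\top S_a\big]+\sum_a\Big[\mu^\top C_a(z_a)-\sum_n\lambda(n)^\top y_a(n;z_a)\Big].$$

Each bracket is minimized separately. The first group gives $\mu\in\partial\rho_a(\hat S_a)$, where $\hat S_a=C_a(\hat z_a)-\hat w_a$, which is condition (a). Translation equivariance then gives $\sum_\omega\mu(\omega)=1$. For a strictly monotone agent,

$$\mu(\omega)\ge\rho_a(\hat S_a)-\rho_a(\hat S_a-\mathbf 1_\omega)>0.$$

Set $p(n)=\lambda(n)/\mu(n)$. Since $\mathbb E_\mu\langle p,y\rangle=\sum_n\lambda(n)^\top y(n)$, the second group gives (b). The vanishing terms give (c). □

**Proof of Lemma 3.** Any other choice by agent $a$ gives a disbenefit $X'$ with $\mathbb E_{\nu_a}[X']\ge\mathbb E_{\nu_a}[X_a]$. The subgradient inequality yields $\rho_a(X')\ge\rho_a(X_a)$. □

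**Proof of Lemma 4.** The difference $y_a(\hat z_a)-\hat y_a$ is zero for $a\ge2$, and equals $\sum_by_b(\hat z_b)\ge0$ for $a=1$. Suppose agent $a$ follows $\hat z_a$ and holds the stated portfolio. Since $p\ge0$, its disbenefit is at most

$$C_a(\hat z_a)-\langle p,y_a(\hat z_a)\rangle-R_a(p)+t_a\le C_a(\hat z_a)-\hat w_a+t_a.$$

Its equilibrium choice is no worse, so $\rho_a(X_a)\le\rho_a(C_a(\hat z_a)-\hat w_a)+t_a$. Summing over $a$ proves the lemma. □

## Appendix B: Proofs of Theorems 1–4

**Proof of Theorem 1.** Fix an equilibrium. Consider the portfolios in which each $a\ge2$ buys one unit of contract $a$ from its parent. Agent $a\ge2$ receives $\sum_{b\in\mathcal A_a}R_b(p)$ and pays the corresponding sums to its children, which leaves $R_a(p)$. Agent 1 is left with $-\sum_{b\ge2}R_b(p)=R_1(p)$.

Each contract price is paid once and received once. The gains are therefore $R_a(p)-t_a$ with $\sum_at_a=0$, and Lemma 4 applies. □

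**Proof of Theorem 2.** Price each security at $q_j=\mathbb E_\mu[r_j(p)\mid n_j]$, or arbitrarily if $\mu(n_j)=0$. Then $\mathbb E_\mu[G_j]=0$ for all $j$. Give the agents the plans $\hat z_a$ and the portfolios from the preceding proof. The conditions (4) hold.

By Definition 1(c), $\langle p,y_a(\hat z_a)-\hat y_a\rangle=0$, so

$$X_a=C_a(\hat z_a)-\hat w_a+\mathbb E_\mu[R_a(p)].$$

Adding a constant to the argument of $\rho_a$ does not change its subdifferential, so $\mu\in\partial\rho_a(X_a)$ by Definition 1(a). With Definition 1(b), Lemma 3 applies with $\nu_a=\mu$. □

In the remaining proofs of this appendix the agents share a risk measure $\rho$, so $\rho_s=\rho$ by Lemma 1. We write $\phi$ for a uniform distribution. The one-step measure $\eta\mathbb E_\phi+(1-\eta)\max$ has the risk set of all $\eta\phi+(1-\eta)\zeta$ with $\zeta$ a probability. Such a point is a maximizer in (2) whenever $\zeta$ is carried by the worst outcomes.

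**Proof of Theorem 3.** Take a two-stage tree without spot markets, and let $\rho=\frac12\mathbb E_\phi+\frac12\max$. Let $Y_a\in\mathbb R^{\mathcal L}$ be vectors whose sum is a constant $\beta$. Agent $a$ chooses $x_a\in\mathbb R^{\mathcal L}$ at the root and has cost

$$C_a(x_a)(\omega)=Y_a(\omega)-x_a(\omega)+\tfrac12|x_a|^2.$$

Since $\rho\ge\mathbb E_\phi$,

$$F(x)\ge\beta+\sum_a\big(\tfrac12|x_a|^2-\phi^\top x_a\big).$$

The right side has the unique minimizer $x_a=\phi$ for all $a$. Total cost is constant there, so equality holds, and this is the only optimal plan.

Suppose an equilibrium has this plan. Optimality of $x_a=\phi$, with the portfolio held fixed, gives $\phi\in\partial\rho(X_a)$. The subgradient inequality at $X'=0$ gives $\rho(X_a)\le\mathbb E_\phi[X_a]$, so $X_a$ is constant. Hence every $Y_a$ lies in the span of the constants and the security payoffs.

For (i), take $A$ scenarios and let $Y_a$ be the indicator of scenario $a$. The span must have dimension $A$, which requires $A-1$ securities. For (ii), choose $Y_1=-Y_2$ outside the span. □

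**Proof of Theorem 4.** Suppose the market is incomplete at $n$. Some nonzero vector in $\mathbb R^{n_+}$ is then orthogonal to the constants and to all payoffs traded at $n$. Its positive and negative parts have equal mass. Normalizing them gives probabilities $\zeta_1,\zeta_2$ on $n_+$ that have disjoint supports and give each traded payoff the same expectation.

(i) Let $n^*$ be a node where the market is incomplete, with $\zeta_1,\zeta_2$ as above. At its children, let the prices $(p_1,p_2)$ be $(0,1)$ on the support of $\zeta_1$ and $(1,0)$ elsewhere. At every other nonroot node let them be $(\frac12,\frac12)$.

Both agents store $0$ at $n^*$ and $1$ at every other nonleaf node. Agent 1 consumes all that is supplied, and no securities are held. Then (4) holds and

$$X_1=X_2=-\tfrac14(T-1)+\tfrac14\mathbf 1_{n^*}.$$

At each node other than $n^*$, choose the same maximizer in (2) for both agents. The disbenefits are constant below $n^*$, so there we may choose $\eta\phi+(1-\eta)\zeta_a$ for agent $a$. The resulting products $\nu_a$ lie in $\partial\rho(X_a)$. They give every security the same one-step expectation, which we take as its price.

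Under $\nu_a$, the expected next price of good $a$ is at most $\eta\le\frac14$ at $n^*$, and is $\frac12$ at other nodes. The storage decisions therefore minimize expected disbenefit. So does any consumption, because $p_1+p_2=1$. By Lemma 3 we have an equilibrium.

Its total cost is $-\frac12(T-1)+\frac12\mathbf 1_{n^*}$. The node $n^*$ is at most $T-2$ steps from the root, so

$$\ell_0=\tfrac12\rho(\mathbf 1_{n^*})\ge\tfrac12(1-\eta)^{T-2}\ge\tfrac38.$$

(ii) The root has $N$ children, called middle nodes. Each has two leaves, labelled 1 and 2. Let $I_a$ be the indicator of label $a$, and use $\frac12\mathbb E_\phi+\frac12\max$ at every node. Agent $a$ chooses $x_a\in[0,1]$ at the root and has cost $\frac12x_a^2-x_aI_a$.

The plan $x_1=x_2=x$ has constant total cost $x^2-x$. Since $\rho\ge\mathbb E_\phi$, we get $\Phi^*=-\frac14$, and this plan has planning loss $(x-\frac12)^2$. Under a probability $\nu_a$, agent $a$ minimizes its expected cost at $x_a=\mathbb E_{\nu_a}[I_a]$.

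We construct an equilibrium with $x_1=x_2=x$. At a middle node $m$ where the market is complete, both agents give label 1 a probability $\mu_m\in[\frac14,\frac34]$, and securities are priced accordingly. Agent 1 sells to agent 2 a portfolio with gain $x(I_1-\mu_m)$. Below $m$ we then have

$$X_1=\tfrac12x^2-x\mu_m,\qquad X_2=\tfrac12x^2-x(1-\mu_m).\tag{7}$$

These do not depend on the label, so the chosen distribution is a maximizer in (2).

At a middle node where the market is incomplete, all traded payoffs are constant. We price them at their values and nobody trades. Agent $a$ gives label $a$ probability $\frac14$, which is a maximizer and yields the value $\frac12x^2-\frac14x$. Nobody trades at the root. There are two cases.

*The market is incomplete at a middle node $m^*$.* Put $\mu_m=\frac12$ at all complete middle nodes. Then $m^*$ is a worst child of the root for both agents. Let both use the average of $\phi$ and the point mass at $m^*$. Then $\mathbb E_{\nu_1}[I_1]=\mathbb E_{\nu_2}[I_2]\le\frac38$, and we take $x$ to be this number.

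*The market is incomplete only at the root.* Take $\zeta_1,\zeta_2$ there, let $B$ be the support of $\zeta_1$, and put $\beta=\phi(B)$. Define

$$\mu_m=\tfrac14+\tfrac\beta6\quad(m\in B),\qquad\mu_m=\tfrac7{12}+\tfrac\beta6\quad(m\notin B).$$

These values lie in $[\frac14,\frac34]$, and their mean under $\phi$ is $\frac7{12}-\frac\beta6$. By (7), $\frac12\phi+\frac12\zeta_a$ is a maximizer for agent $a$ at the root. It gives $\mathbb E_{\nu_1}[I_1]=\mathbb E_{\nu_2}[I_2]=\frac5{12}$, and we take $x=\frac5{12}$.

In both cases the agents give each root security the same expectation, which we take as its price. Lemma 3 gives an equilibrium, and $\ell_0=(x-\frac12)^2\ge1/144$. □

## Appendix C: Proof of Theorem 5

**Proof of part (i).** Use the solution in Definition 4(d) as the reference, and let $\hat s=\sum_a\hat x_a$ be its total stock. Let $\mathcal S$ be the set of total stocks that occur in some equilibrium of some market.

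*Stocks determine prices.* By strict monotonicity, equilibrium consumption $e_a(\omega)$ minimizes $f_{a\omega}(e)+p(\omega)^\top e$ over $\mathcal E_a$ in every scenario. Take two equilibria, possibly of different markets, with total stocks $s$ and $s'$. Fix $\omega$ and omit it from the notation. Adding the two optimality inequalities for agent $a$ gives

$$(p-p')^\top(e_a-e_a')\le0.$$

For the agent in Definition 4(b) we have $p=-\nabla f_{a\omega}(e_a)$, and the right side improves to $-|p-p'|^2/K$. This is the cocoercivity of a $K$-Lipschitz gradient of a convex function (Nesterov 2004, Theorem 2.1.5).

By (4), the excess supplies $v=s-\sum_ae_a$ and $v'=s'-\sum_ae_a'$ satisfy $(p-p')^\top(v-v')\le0$. Summing all these inequalities gives $(p-p')^\top(s-s')\le-|p-p'|^2/K$, and hence

$$|p(\omega)-p'(\omega)|\le K|s-s'|.$$

Equilibrium spot prices are thus a function $P(s)$ of $s\in\mathcal S$. Since $\sum_a\max_\omega|\hat y_a(\omega)|\le2AK$, we obtain

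$$\sum_a\|R_a(P(s))-R_a(P(s'))\|_\infty\le\Gamma|s-s'|,\qquad\Gamma=2AK^2.\tag{8}$$

*The market.* Definition 4(b) gives Slater's condition, so Assumption 1 holds. By Lemma 2 and Theorem 2, $\hat s\in\mathcal S$ and $P(\hat s)$ is a supporting price.

For a finite set $\mathcal G\subseteq\mathcal S$ containing $\hat s$, list the fixed payoffs $R_a(P(s'))$ for all $a\ge2$ and $s'\in\mathcal G$. The proof of Theorem 2 uses the contracts only through their payoffs at the supporting prices. It therefore gives an equilibrium of this market with $\ell=0$.

Now take any equilibrium of this market, with total stock $s$, and any $s'\in\mathcal G$. Each $a\ge2$ can buy the payoff $R_a(P(s'))$, and agent 1 can obtain $R_1(P(s'))$ by selling one of each. The costs of these portfolios sum to zero. Lemma 4 and (8) give

$$\ell\le\Gamma\operatorname{dist}(s,\mathcal G).\tag{9}$$

Also, $\Phi(z,w)-\frac12\sum_a|x_a|^2$ is convex, and the reference minimizes $\Phi$ over a convex set. Hence

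$$\ell\ge\tfrac12\sum_a|x_a-\hat x_a|^2\ge\frac{|s-\hat s|^2}{2A}.\tag{10}$$

*Choice of $\mathcal G$.* Put $\varepsilon_i=2A\Gamma^24^{-i}$ and $\mathcal G_0=\{\hat s\}$. For $i\ge1$, let $\mathcal G_i$ be a maximal $(\varepsilon_i/\Gamma)$-separated subset of

$$\{s\in\mathcal S:|s-\hat s|\le\sqrt{2A\varepsilon_{i-1}}\}.$$

The ratio of radius to separation is $2^{i+1}$. Comparing volumes of balls gives $|\mathcal G_i|\le(1+2^{i+2})^d\le(5\cdot2^i)^d$. Let $\mathcal G=\bigcup_{i=0}^I\mathcal G_i$, which has at most $2(5\cdot2^I)^d$ points.

By (9) and (10), every equilibrium has $\ell\le\Gamma\sqrt{2A\ell}$, so $\ell\le\varepsilon_0$. If $\ell\le\varepsilon_{i-1}$ with $i\le I$, then (10) places $s$ in the set covered by $\mathcal G_i$, and (9) gives $\ell\le\varepsilon_i$. By induction, $\ell\le\varepsilon_I$.

Let $I\ge1$ be the largest integer with $2(A-1)(5\cdot2^I)^d\le k$. If there is none, let $I=0$, in which case only $A-1$ securities are listed. In both cases the market has at most $k$ securities and $k<2A(10\cdot2^I)^d$. Therefore

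$$\ell\le\varepsilon_I\le200A\Gamma^2(2A/k)^{2/d}=800A^3K^4(2A/k)^{2/d}.\qquad\square$$

For part (ii) we use a form of the classical dimension bound on sign patterns (compare Dudley 1978).

**Lemma 5.** *Let $g:\{0,1\}^J\to\mathbb R^k$. For all but at most $k+1$ indices $i$, there are probabilities $\zeta^1$ on $\{\sigma:\sigma_i=1\}$ and $\zeta^0$ on $\{\sigma:\sigma_i=0\}$ with $\mathbb E_{\zeta^1}[g]=\mathbb E_{\zeta^0}[g]$.*

*Proof.* If $i$ is exceptional, the images of these two sets have disjoint convex hulls. So there is an affine function $H_i$ on $\mathbb R^k$ such that $H_i(g(\sigma))$ is positive when $\sigma_i=1$ and negative when $\sigma_i=0$.

Consider a nontrivial combination $\sum_i\beta_iH_i$ over the exceptional indices. Choose $\sigma_i=1$ exactly when $\beta_i>0$. The combination is positive at $g(\sigma)$, so the $H_i$ are linearly independent. They lie in a space of dimension $k+1$. □

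**Proof of part (ii).** We construct many inefficient stock levels, each with its own price risk. Lemma 5 will show that $k$ securities leave one of them in equilibrium.

*Parameters.* Let $x^0$ be the first coordinate vector of $\mathbb R^d$. Fix a smooth function $\chi$, supported in the open unit ball, with $\chi(0)=0$ and $\nabla\chi(0)=x^0$. Let $M\ge1$ bound the norms of its gradient and Hessian. Put

$$\delta=\frac{(2d(k+1))^{-1/d}}{128dM},\qquad\tau=4M\delta^2.$$

Let $\xi_1,\dots,\xi_J$ be the points of a grid of spacing $2\tau$ in the cube $[\delta/(16d),\delta/(8d)]^d$, starting at a corner. Then

$$J>\Big(\frac{\delta}{32d\tau}\Big)^d=2d(k+1),\qquad\|\xi_i\|_1\le\frac\delta8,\qquad|\xi_i|^2\ge\frac{\delta^2}{256d}>\tau^2.$$

Write $x^i=x^0+\xi_i$. The open balls of radius $\tau$ about $x^1,\dots,x^J$ are disjoint and do not contain $x^0$.

Let $U$ consist of the $d$ coordinate vectors and their negatives. For $u\in U$ define

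$$\gamma_{iu}=\frac{\delta^2-\delta u^\top\xi_i}{(x^0)^\top x^i}\in(0,2\delta^2].$$

*The economy.* The scenarios are the pairs $\omega=(u,\sigma)\in U\times\{0,1\}^J$. Every agent uses $\rho=\frac12\mathbb E_\phi+\frac12\max$ with $\phi$ uniform, so $\rho_s=\rho$. Let $\kappa=(5,\dots,5)$.

Agent 1 only stores. It has $\mathcal X_1=\{x\ge0:|x|\le2\}$, $\mathcal E_1=\{0\}$ and

$$c_1(x)=\tfrac12|x-x^0|^2+\kappa^\top x,\qquad f_{1\omega}=-\delta u^\top x^0.$$

Agent 2 only consumes. It has $\mathcal X_2=\{0\}$, no storage cost, $\mathcal E_2=\mathbb R^d$ and

$$f_{2\omega}(e)=\tfrac12|e-x^0|^2-\kappa^\top e+\delta u^\top e+\sum_{i=1}^J\sigma_i\gamma_{iu}\,\tau\,\chi\Big(\frac{e-x^i}{\tau}\Big).$$

Any further agents have $\mathcal X_a=\mathcal E_a=\{0\}$ and zero cost.

The terms of the last sum have disjoint supports, and their Hessians have norm at most $2\delta^2M/\tau=\frac12$. So $f_{2\omega}$ is convex with a $\frac32$-Lipschitz gradient. On $\mathcal X_1$, every component of this gradient is at most $2-5+\delta+2M\delta^2<0$.

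It is therefore optimal for the planner to consume the whole stock. By compactness of $\mathcal X_1$ and Lemma 1, SO has a solution with net supplies of norm at most 2. The economy is thus $K$-regular.

Storing and consuming $x^0$ has total cost zero, so $\Phi^*\le0$. Storing and consuming $x^i$ has total cost $|\xi_i|^2+\delta u^\top\xi_i$. Since $\rho\ge\mathbb E_\phi$ and $\mathbb E_\phi[u]=0$, its planning loss is at least

$$|\xi_i|^2\ge\frac{\delta^2}{256d}\ge c(d)\,k^{-2/d}.\tag{11}$$

It remains to show that, in any given market, one of these plans is an equilibrium.

*Prices and disbenefits.* For each $u\in U$, apply Lemma 5 to the vector of security payoffs as a function of $\sigma$. Since $J>2d(k+1)$, some index $i$ is exceptional for no $u$. Fix this $i$. For each $u$ we obtain probabilities $\zeta_u^1$ and $\zeta_u^0$ that give every security the same expectation. They are carried by the scenarios $(u,\sigma)$ with $\sigma_i=1$ and $\sigma_i=0$, respectively.

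Let agent 1 store $x^i$, let agent 2 consume it, and let nobody hold securities. Set

$$p(\omega)=-\nabla f_{2\omega}(x^i)=\kappa-\xi_i-\delta u-\sigma_i\gamma_{iu}x^0>0.$$

Then (4) holds, and agent 2's consumption is optimal in every scenario. Substitution gives, for constants $b_1$ and $b_2$,

$$X_1=b_1+\delta u^\top\xi_i+\sigma_i(\delta^2-\delta u^\top\xi_i),\qquad X_2=b_2-\sigma_i(\delta^2-\delta u^\top\xi_i).$$

Thus $X_1$ attains its maximum at every scenario with $\sigma_i=1$, and $X_2$ at every scenario with $\sigma_i=0$. For any probability $(\theta_u)$ on $U$, it follows that

$$\nu_1=\tfrac12\phi+\tfrac12\sum_u\theta_u\zeta_u^1\in\partial\rho(X_1),\qquad\nu_2=\tfrac12\phi+\tfrac12\sum_u\theta_u\zeta_u^0\in\partial\rho(X_2).$$

These give each security the same expectation, which we take as its price. Any further agents have $X_a=0$ and may use $\nu_1$.

*The storage decision.* By Lemma 3, it now suffices to choose $\theta$ so that $\nabla c_1(x^i)=\mathbb E_{\nu_1}[p]$. With $\bar\gamma=\mathbb E_\phi[\sigma_i\gamma_{iu}]$, this equation is

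$$\sum_u\theta_u(\delta u+\beta_u)=0,\qquad\beta_u=4\xi_i+(\gamma_{iu}+\bar\gamma)x^0.\tag{12}$$

We have $\|\beta_u\|_1\le\delta/2+4\delta^2\le\delta$. Given any $v\in\mathbb R^d$, choose $u\in U$ with $v^\top u=\|v\|_\infty$. Then $v^\top(\delta u+\beta_u)\ge0$. No hyperplane therefore strictly separates the origin from the points $\delta u+\beta_u$, so the origin lies in their convex hull and (12) has a solution.

This gives an equilibrium with stock $x^i$, whose planning loss satisfies (11). □
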